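\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\setlist[enumerate]{label=(\alph*),nosep}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\frob}{f^{\mathrm{rob}}_n}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Bayes Optimal, Then No Better Than Chance:\\ The Strong Adversary Regime under the 0-1 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

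\begin{document}
\maketitle

\begin{abstract}
Min, Chen and Karbasi proved that, for a Gaussian mixture with the linear loss, more data hurts adversarial training almost from the start once the radius $\eps$ reaches the signal level $\mu$. Their one-dimensional experiments suggest the same for the 0-1 loss. We determine how far this extends in dimension $d\ge2$, for their mixture with identical coordinates and any sufficiently expressive class, including the class of all classifiers. At $\eps=\mu$ the conclusion is reversed. No classifier has robust error below $1/2$, yet adversarial training converges to the Bayes classifier under every tiebreak. For $\eps$ slightly above $\mu$, the test error falls to the Bayes error and stays there until a sharp threshold in the sample size. The threshold has order $(\eps-\mu)^{-d}$, with a logarithmic correction for $d=2$. The error then climbs all the way to $1/2$. No class that contains a constant classifier can delay this collapse by more than a constant factor.
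\end{abstract}

\section{Introduction}

Adversarial training replaces the loss at each training point by the worst loss in a ball around it \cite{madry}. It is the standard way to obtain models that withstand perturbed inputs, but it can cost accuracy on clean inputs \cite{tsipras} and can require more samples \cite{schmidt}. Additional data need not repair the damage. Chen et al.\ \cite{chen} showed that it can widen the gap between robust and standard models. Min, Chen and Karbasi \cite{min} showed that it can increase the clean test loss itself.

The main example in \cite{min} is a Gaussian mixture with an $\ell^\infty$ adversary of radius $\eps$ and the linear loss. When each coordinate has signal $\mu$, their \emph{strong adversary regime} is $\eps\ge\mu$. In this regime the test loss increases at every sample size beyond a threshold, and the threshold stays bounded as $\eps\downarrow\mu$. For the 0-1 loss they analyze a discrete model and simulate the mixture in dimension one. They suggest that the phenomenon is shared by many models and losses. We ask how much of the strong regime survives on the Gaussian mixture when an expressive model is trained and tested with the 0-1 loss.

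\subsection{Our Contributions}

Fix $d\ge 2$ and let $\sigma^2$ be the noise variance. Our results hold for every class that contains the monotone staircase classifiers, and for every way of breaking ties.

\begin{itemize}
\item \textbf{At $\eps=\mu$ the strong regime fails.} The test error converges to the Bayes error, so it cannot be eventually increasing. The convergence is uniform as $\eps\uparrow\mu$.

\item \textbf{For $\eps>\mu$ the harm is delayed until a sharp threshold.} As $\eps\downarrow\mu$, the error remains at the Bayes level up to $(1-o(1))T(\eps)$ samples and no further. Here $T(\eps)\sim(c_d\sigma/(\eps-\mu))^d$ for $d\ge3$. For $d=2$ there is an extra logarithmic factor.

\item \textbf{The harm then erases all that was learned.} With $kT(\eps)$ samples the limiting error is $1/2-k^{-1+o(1)}$ for large $k$. Every class containing a constant classifier is close to chance after $O(T(\eps))$ samples, so the delay is the longest possible up to a constant factor.
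\end{itemize}

We also compute the limit at $\eps=\mu$ for the threshold classifiers simulated in \cite{min}. It lies strictly between the Bayes error and $1/2$, so those experiments could not have shown the behavior above.

\section{Related Work}

The closest works are \cite{chen,min}, and we use the model and the neutralized dataset of \cite{min}. Later papers found exact high-dimensional asymptotics for adversarially trained linear classifiers \cite{javanmard,taheri} and minimax rates for the robust error \cite{dan}. Hayes \cite{hayes} observed that linear classifiers trained by gradient descent on surrogate losses can remain accurate when $\eps>\mu$. Our results concern global minimizers of the 0-1 loss over nonparametric classes. To our knowledge, neither their convergence at $\eps=\mu$ nor the threshold $T(\eps)$ was known.

The optimal robust error for Gaussian mixtures is given in \cite{bhagoji}. Frank \cite{frank} showed that robustly optimal classifiers need not be unique and can differ in their clean error. The radius $\eps=\mu$ is an extreme case, since every monotone classifier is then optimal, and we identify the one that training selects. Kim and Kwon \cite{kim} prove limit theorems for empirical adversarial training with regularized perturbation costs. Zhang, Peng and Yang \cite{zhang} give nonparametric minimax rates for the robust error. Neither treats this selection problem.

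On the probabilistic side, we use the known order of the up-right matching problem \cite{shor,leighton,rhee}. Passing from a random optimization over an order to a variational problem by rescaling the coordinates follows the approach of Deuschel and Zeitouni \cite{dz} to increasing subsequences. Fixing a good boundary condition and reflecting it is an idea from Kesten's work on random minimal surfaces \cite{kesten}. Elvey Price and Park \cite{epp} recently found the limit shape in a related model, the uniformly random antichain.

\section{Preliminaries}

Let $\one=(1,\dots,1)\in\R^d$, let $\Phi$ be the standard normal distribution function, and set $\sign(0)=1$. Vectors are ordered coordinatewise. As in \cite[Corollary~2]{min}, the data satisfy
\[
y\sim\mathrm{Unif}(\{\pm1\}),\qquad x\mid y\sim\cN(y\mu\one,\sigma^2I_d),\qquad \mu,\sigma>0 .
\]
A classifier is a Borel map $f:\R^d\to\{\pm1\}$, and $\err(f)=\Pr(f(x)\ne y)$. The Bayes classifier $f^*(x)=\sign\langle\one,x\rangle$ has error $L^*=\Phi(-\sqrt d\,\mu/\sigma)$. Given a class $\cC$ and $n$ independent samples, the robust classifier and its generalization error are
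\begin{equation}\label{eq:erm}
\frob\in\argmin_{f\in\cC}\sum_{i=1}^n\max_{\|\tilde x_i-x_i\|_\infty\le\eps}\ind[f(\tilde x_i)\ne y_i],
\qquad L_n(\eps)=\E\,\err(\frob).
\end{equation}
Any measurable tiebreak is allowed, including one that knows the distribution.

A classifier is \emph{monotone} if it is nondecreasing in each coordinate. A \emph{staircase} is a classifier whose positive set is a finite, possibly empty, union of orthants $p+[0,\infty)^d$. We call $\cC$ \emph{rich} if it contains all staircases. The class of monotone classifiers and the class of all classifiers are both rich.

The \emph{neutralized} points are $x_i'=x_i-y_i\eps\one$. A monotone $f$ has zero robust loss on the $i$th sample exactly when $f(x_i')=y_i$.

\section{Theoretical Results}

\subsection{Gaussian Mixture in Two or More Dimensions}

The error is governed by the ratio of $(\eps-\mu)/\sigma$ to a sequence that depends only on the dimension.

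\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $d\ge2$. There is a positive sequence $r_n$, depending only on $d$, with
\[
r_n\sim c_d\,n^{-1/d}\ \text{ for some }c_d>0\quad(d\ge3),\qquad r_n\asymp n^{-1/2}(\log n)^{3/4}\quad(d=2),
\]
such that the following holds. Let $\cC$ be rich. Suppose that $\inf_n\eps_n>0$ and that
\[
\frac{\eps_n-\mu}{\sigma r_n}\to\tau\in[-\infty,\infty]
\]
as $n\to\infty$, possibly along a subsequence.
\begin{enumerate}
\item If $\tau<1$, then $L_n(\eps_n)\to L^*$.
\item If $1<\tau<\infty$, then $L^*<\liminf L_n(\eps_n)\le\limsup L_n(\eps_n)<1/2$. Both limits are $1/2-\tau^{-d+o(1)}$ as $\tau\to\infty$.
\item If $\tau=\infty$, then $L_n(\eps_n)\to1/2$. In fact, for every class containing a constant classifier, every $n\ge1$ and every $\eps>\mu$,
\[
\Bigl|L_n(\eps)-\frac12\Bigr|\le C\sqrt{\frac{r_n}{\min\{1,(\eps-\mu)/\sigma\}}},
\]
where $C$ depends only on $d$ and $\mu/\sigma$.
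\end{enumerate}
\end{theorem}

Part (a) gives $L_n(\mu)\to L^*$. Since $L_n\ge L^*$, there is no sample size beyond which $L_n(\mu)>L_{n-1}(\mu)$ always holds. Hence Theorem~1(c) and Corollary~2(c) of \cite{min}, which include $\eps=\mu$, cannot be extended to the 0-1 loss over a rich class.

To describe the learning curve at a fixed radius, define
\[
T(\eps)=\min\{n\ge1:\ \sigma r_n\le\eps-\mu\},
\]
with $T(\eps)=\infty$ for $\eps\le\mu$. As $\eps\downarrow\mu$,
\[
T(\eps)\sim\Bigl(\frac{c_d\,\sigma}{\eps-\mu}\Bigr)^{d}\quad(d\ge3),\qquad
T(\eps)\asymp\Bigl(\frac{\sigma}{\eps-\mu}\Bigr)^{2}\log^{3/2}\frac{\sigma}{\eps-\mu}\quad(d=2).
\]

\begin{cor}[Proof in Appendix~\ref{app:main}]\label{cor:curve}
Fix $d\ge2$, $\mu$, $\sigma$, $\eps_0>0$ and $\eta\in(0,1)$. There are $n_0$ and $k_0$ such that the following holds for every rich class and every tiebreak.
\begin{enumerate}
\item If $\eps\ge\eps_0$ and $n_0\le n\le(1-\eta)T(\eps)$, then $L_n(\eps)\le L^*+\eta$.
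\item If $\eps\downarrow\mu$ and $n/T(\eps)\to k\in(1,\infty)$, then all limit points of $L_n(\eps)$ lie in $(L^*,1/2)$. They are $1/2-k^{-1+o(1)}$ as $k\to\infty$.
\item If $\eps>\mu$ and $n\ge k_0T(\eps)$, then $L_n(\eps)\ge1/2-\eta$. This part holds for every class containing a constant classifier.
\end{enumerate}
\end{cor}

For a single radius slightly above $\mu$, more data therefore raises the error from at most $L^*+\eta$ to at least $1/2-\eta$. Parts (a) and (c) bound the number of samples needed for this from below and from above. That number is much larger than the order $(\sigma/(\eps-\mu))^2$ that suffices to detect $\eps>\mu$.

Part (a) also limits the medium regime of \cite{min}. Under the linear loss, the final descent is postponed without bound as $\eps\uparrow\mu$. Here $n_0$ samples suffice for all $\eps\in[\eps_0,\mu]$.

The intuition is as follows; take $\sigma=1$. At $\eps=\mu$ the neutralized points are independent of their labels, so training can only fit noise. A boundary passing through a region of density $p$ can bend around individual points. For $d\ge3$ it gains order $(np)^{1-1/d}$ per unit area in this way. The gain is largest where the density is highest and the normal is parallel to $\one$, and both conditions select the Bayes boundary. For $d\ge2$ this gain dominates the fluctuations of order $\sqrt n$. When $\eps>\mu$, the boundary also pays order $n(\eps-\mu)p$ per unit area. The threshold is the point at which this cost first makes it profitable to move the boundary.

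\subsection{Gaussian Mixture in One Dimension}

On the line, a threshold cannot bend around points, and the fluctuations decide where it lands.

\begin{prop}[Proof in Appendix~\ref{app:one}]\label{prop:one}
Let $d=1$ and $\cC=\{x\mapsto\sign(x-w):w\in\R\}$. For every tiebreak,
\[
\lim_{n\to\infty}L_n(\mu)=\int_0^1\frac{\Phi(\Phi^{-1}(u)-\mu/\sigma)+\Phi(-\Phi^{-1}(u)-\mu/\sigma)}{2\pi\sqrt{u(1-u)}}\,du\ \in\Bigl(L^*,\frac12\Bigr).
\]
\end{prop}

In particular, the agnostic and hindsight tiebreaks compared in \cite{min} have the same limit at this radius.

\section{Conclusion}

For rich classes under the 0-1 loss, the strong adversary regime excludes its endpoint, and near the endpoint the harm arrives only after a long period of nearly optimal accuracy. That accuracy comes from fitting noise. It disappears once there is enough data for the robust objective to prevail. We have not determined the constant $c_d$, the behavior at $\tau=1$, or whether the final rise is monotone at every step. Mixtures with unequal coordinates and other perturbation norms also remain open.

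\begin{thebibliography}{99}\small
\bibitem{bhagoji} A.~N. Bhagoji, D.~Cullina and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
\bibitem{borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.
\bibitem{chen} L.~Chen, Y.~Min, M.~Zhang and A.~Karbasi. More data can expand the generalization gap between adversarially robust and standard models. arXiv:2002.04725.
\bibitem{dan} C.~Dan, Y.~Wei and P.~Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.
\bibitem{dz} J.-D. Deuschel and O.~Zeitouni. Limiting curves for i.i.d.\ records. \emph{Ann. Probab.} 23, 1995.
\bibitem{epp} A.~Elvey Price and M.~Park. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371.
\bibitem{frank} N.~S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956.
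\bibitem{hayes} J.~Hayes. Unique properties of adversarially trained linear classifiers on Gaussian data. arXiv:2006.03873.
\bibitem{humphreys} J.~E. Humphreys. \emph{Reflection Groups and Coxeter Groups}. Cambridge University Press, 1990.
\bibitem{javanmard} A.~Javanmard and M.~Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.
\bibitem{kesten} H.~Kesten. Surfaces with minimal random weights and maximal flows: a higher dimensional version of first-passage percolation. \emph{Illinois J. Math.} 31, 1987.
\bibitem{kim} J.~Kim and D.~Kwon. Statistical inference for adversarial training: central limit theorems via optimal transport. arXiv:2609.22240.
\bibitem{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{leighton} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.
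\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
\bibitem{min} Y.~Min, L.~Chen and A.~Karbasi. The curious case of adversarially robust models: more data can help, double descend, or hurt generalization. arXiv:2002.11080.
\bibitem{rhee} W.~T. Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Trans. Amer. Math. Soc.} 307, 1988.
\bibitem{schmidt} L.~Schmidt, S.~Santurkar, D.~Tsipras, K.~Talwar and A.~Madry. Adversarially robust generalization requires more data. arXiv:1804.11285.
\bibitem{shor} P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica} 6, 1986.
\bibitem{taheri} H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
\bibitem{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner and A.~Madry. Robustness may be at odds with accuracy. arXiv:1805.12152.
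\bibitem{zhang} Y.~Zhang, J.~Peng and Y.~Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.
\end{thebibliography}

\appendix

\section{Fitting Random Labels near a Given Boundary}\label{app:noise}

This appendix prepares the proof of Theorem~\ref{thm:main}. Let $d\ge2$ and $\alpha=1-1/d$. Constants depend only on $d$ unless stated otherwise.

A \emph{noise process} of intensity $\rho\in L^1(\R^d)$ is a Poisson process of intensity $\rho$ whose points $p_i$ carry independent uniform signs $y_i$. Write $\xi(g)=\sum_iy_ig(p_i)$, $\xi(A)=\xi(\ind_A)$, and
\[
W(\rho)=\E\max_{g\text{ monotone}}\xi(g)=2\,\E\max_{A\text{ upper}}\xi(A),\qquad M(N)=W(N\ind_{[0,1]^d}).
\]
Here $g$ takes values in $\{\pm1\}$, and a set is \emph{upper} if its indicator is nondecreasing.

We use the Poincar\'e inequality for Poisson processes \cite[Chapter~18]{last} in the following form. Suppose that the total intensity is $N$ and that adding one point changes each of $X_1,\dots,X_k$ by at most $1$. Then
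\begin{equation}\label{eq:var}
\operatorname{Var}X_j\le N,\qquad\text{and hence}\qquad\E\max_jX_j\le\max_j\E X_j+\sqrt{kN}.
\end{equation}

\begin{lemma}\label{lem:basic}
The functional $W$ has the following properties.
\begin{enumerate}
\item If $\rho\le\rho'$, then $W(\rho)\le W(\rho')$.
\item If points from different sets $E_1,\dots,E_k$ are never comparable, then $W(\rho\ind_{\bigcup E_j})=\sum_jW(\rho\ind_{E_j})$.
\item $W$ is unchanged when the process is mapped by a permutation of the coordinates, or by strictly increasing maps of the individual coordinates. In particular, a positive product intensity of mass $N$ on a box has $W=M(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), optimize on the points of intensity $\rho$; the additional points contribute zero in expectation. For (b), monotone labelings of the pieces combine to a monotone labeling, which extends to a staircase. The maps in (c) preserve the order.
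\end{proof}

Set $\bar a(N)=N^\alpha$ for $d\ge3$ and $\bar a(N)=N^{1/2}\log^{3/4}(3+N)$ for $d=2$. In both cases $\sqrt N=o(\bar a(N))$. The following orders of magnitude are classical.

\begin{lemma}\label{lem:order}
We have $M(N)\asymp\bar a(N)$ for $N\ge1$. Also $M(\lambda N)\le C\lambda^\alpha\bar a(N)$ for all $N>0$ and $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
The second claim follows from the first and from $M(N)\le N$.

Join each positive point to the negative points that dominate it. The least number of errors of a monotone labeling is the size of a minimum vertex cover of this graph. By K\"onig's theorem, $\max_g\xi(g)$ is thus the number of points left unmatched by a maximum matching. For $n$ uniform points in the square with independent uniform signs, its expectation is $\Theta(\sqrt n\log^{3/4}n)$ \cite{shor,leighton,rhee}. Using a Poisson number of points changes this by $O(\sqrt n)$. This settles $d=2$.

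Let $d\ge3$ and $2^{Jd}\le N<2^{(J+1)d}$. Among the open dyadic cubes of side $2^{-J}$, at least $2^{J(d-1)}/d$ have the same sum of indices. They are mutually incomparable, and each contains exactly one point with probability at least $c$. This gives the lower bound.

For the upper bound, fix an upper set $A$. Call a dyadic cube full, empty or cut according to whether it lies in $A$, misses $A$, or does neither. A chain of cubes in direction $\one$ contains at most one cut cube. So there are at most $d2^{j(d-1)}$ cut cubes of side $2^{-j}$. Only the children of cut cubes need to be specified, so there are at most $\exp(C2^{j(d-1)})$ patterns down to level $j$.

Let $A_j$ be the union of the full cubes at level $j$, and let $A_{-1}=\emptyset$. Then $A_j\setminus A_{j-1}$ has volume at most $C2^{-j}$. For $0\le\lambda\le1$ we have $\E\exp(\lambda\xi(E))\le\exp(\lambda^2N\operatorname{vol}E)$. Taking $\lambda=(2^{jd}/N)^{1/2}$ gives
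\[
\E\max_A\xi(A_j\setminus A_{j-1})\le C\sqrt N\,2^{j(d-2)/2},\qquad 0\le j\le J.
\]
These bounds sum to $O(N^\alpha)$. Finally, $\xi(A\setminus A_J)$ is at most the number of points in the cut cubes of level $J$. By the exponential moment of a Poisson variable, the expected maximum of this number over all patterns is at most $C2^{J(d-1)}+CN2^{-J}=O(N^\alpha)$.
\end{proof}

We now describe monotone boundaries as graphs. Let $\mathbf e=\one/\sqrt d$ and $H=\mathbf e^\perp$, and let $\pi_H$ be the orthogonal projection onto $H$. Write $x=z+s\mathbf e$ with $z\in H$, identifying $\R^d$ with $H\times\R$. For $B\subset H$, let $|B|$ be its $(d-1)$-dimensional measure. On $H$ define
\[
q(z)=\sqrt d\,\max_j(-z(j)).
\]
This function is subadditive, positively homogeneous and permutation invariant, and $0<q(z)\le\sqrt d\,\|z\|_2$ for $z\ne0$. Moreover
\[
z+s\mathbf e\ge z'+s'\mathbf e\iff s-s'\ge q(z-z').
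\]
A real function $h$ on a subset of $H$ is \emph{$\theta$-admissible} if $h(z)-h(z')\le\theta q(z-z')$ for all $z,z'$. It is \emph{admissible} if this holds with $\theta=1$, that is, if $x\mapsto s-h(z)$ is nondecreasing. In that case $g_h(x)=\sign(s-h(z))$ is monotone.

For a bounded set $A\subset\R^d$, put
\begin{equation}\label{eq:envelope}
h_A(z)=\inf\{s'+q(z-z'):\ z'+s'\mathbf e\in A\},\qquad\inf\emptyset=\infty .
\end{equation}
Its truncation to $[-K,K]$ is admissible on $H$. Taking $A$ to be the points labeled $+1$, we see that every monotone labeling of finitely many points of $H\times(-K,K)$ is given by some $g_h$ with $|h|\le K$.

The hyperplanes $\{z(i)-z(j)=m\}$, for $i\ne j$ and $m\in\mathbb Z$, cut $H$ into congruent closed simplices called \emph{alcoves}. Fix one, $\Delta$. The group generated by the reflections in these hyperplanes acts simply transitively on the alcoves, and each orbit in $H$ meets $\Delta$ exactly once \cite[Chapter~4]{humphreys}. Each group element is a permutation of the coordinates followed by a translation along $H$. It therefore acts on $\R^d$ preserving both the order and $s$.

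A \emph{$\kappa$-alcove} is an alcove multiplied by $\kappa$. Let
\[
R=1+\sqrt d\,\diam\Delta,\qquad P=\Delta\times[-R,R],\qquad F(N)=W(N\ind_P),\qquad a(N)=F(N)/|\Delta| .
\]
The prism $P$ contains a cube and is contained in a cube. Hence $a(N)\asymp\bar a(N)$ for $N\ge1$.

\begin{lemma}\label{lem:glue}
Let $B$ be a union of $k$ distinct $\kappa$-alcoves.
\begin{enumerate}
\item For every $K$, we have $W(N\ind_{B\times[-K,K]})\le kF(\kappa^dN)+O(\sqrt N)$. The implied constant may depend on $k,\kappa,K$.
\item For $\theta\in(0,1)$ and $N'=\theta^{d+1}\kappa^dN$, we have
\[
W(N\ind_{B\times[-R\kappa,R\kappa]})\ge k\bigl(F(N')-C_\theta\sqrt{N'}\bigr),
\]
where $C_\theta$ depends only on $d$ and $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Represent an optimal labeling by $g_h$ with $|h|\le K$. On each $\kappa$-alcove there is $b\in\kappa\mathbb Z\cap[-K,K]$ with $|h-b|\le R\kappa$. For a fixed alcove and a fixed $b$, consider the points above that alcove. Maximize their signed sum over labelings that are monotone on $\{|s-b|\le R\kappa\}$ and equal to $\sign(s-b)$ elsewhere. By Lemma~\ref{lem:basic}, this maximum has mean at most $F(\kappa^dN)$. Apply \eqref{eq:var} to the finitely many values of $b$, and sum over the alcoves.

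(b) By scaling, take $\kappa=1$. Let $\Lambda$ be the homothety of $H$ with ratio $\theta$ centered at the barycenter of $\Delta$. For a group element $\omega$, call $\omega\Lambda\Delta$ the \emph{core} of the alcove $\omega\Delta$. Different cores are uniformly separated. So there is $\delta=\delta(d,\theta)>0$ with
\begin{equation}\label{eq:cores}
2\delta\le(1-\theta)\,q(z-z')\qquad\text{for $z,z'$ in different cores.}
\end{equation}

By the Arzel\`a--Ascoli theorem, the admissible functions $\Delta\to[-R,R]$ are covered by finitely many sup-norm balls of radius $\delta$ centered at such functions. Apply \eqref{eq:var} to a noise process of intensity $N'\ind_P$. It gives a deterministic center $h_0$ such that
\begin{equation}\label{eq:ball}
\E\max_{\|h-h_0\|_\infty\le\delta}\xi(g_h)\ge F(N')-C_\theta\sqrt{N'},
\end{equation}
where the maximum is over admissible $h$.

For admissible $h$ on $\Delta$, the function $h^\theta=\theta^2h\circ\Lambda^{-1}$ is $\theta$-admissible on $\Lambda\Delta$. Extend $h_0^\theta$ to $\Delta$ by $\bar h(z)=\min_{z'\in\Lambda\Delta}\{h_0^\theta(z')+\theta q(z-z')\}$. Then extend it to $H$ by $\bar h(\omega z)=\bar h(z)$. The result is well defined and is $\theta$-admissible on each alcove. Cutting a segment at the alcove boundaries and using the homogeneity of $q$ shows that $\bar h$ is $\theta$-admissible on all of $H$.

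The map $\Psi(z+s\mathbf e)=\Lambda z+\theta^2s\mathbf e$ has determinant $\theta^{d+1}$. For each alcove $\omega\Delta\subset B$, the points in $\omega\Psi P$ pull back to a noise process of intensity $N'\ind_P$. Let $h_\omega$ attain the maximum in \eqref{eq:ball} for this process. On the core $\omega\Lambda\Delta$ set $h=h_\omega^\theta\circ\omega^{-1}$. Then $h$ is admissible on each core and $|h-\bar h|\le\delta$. For $z,z'$ in different cores, \eqref{eq:cores} gives
\[
h(z)-h(z')\le\theta q(z-z')+2\delta\le q(z-z').
\]
Thus the $k$ optimal labelings together form a monotone labeling of the points in $\bigcup_\omega\omega\Psi P$. The claim follows from \eqref{eq:ball} and Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{lemma}\label{lem:rv}
For every $\lambda>0$, we have $a(\lambda N)/a(N)\to\lambda^\alpha$ as $N\to\infty$. For $d\ge3$, the ratio $a(N)/N^\alpha$ has a positive finite limit.
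\end{lemma}

\begin{proof}
Let $k_-(\kappa)$ and $k_+(\kappa)$ count the $\kappa$-alcoves that lie in $\Delta$ and that meet $\Delta$, respectively. Both are asymptotic to $\kappa^{1-d}$ as $\kappa\to0$. For $\kappa\le1$, Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:twosided}
k_-(\kappa)\bigl(F(N')-C_\theta\sqrt{N'}\bigr)\le F(N)\le k_+(\kappa)F(\kappa^dN)+O_\kappa(\sqrt N).
\end{equation}
Define $\kappa'$ by $\theta^{d+1}\kappa'^d\lambda=\kappa^d$. For small $\kappa$, use the left inequality at $(\lambda N,\kappa')$ and the right one at $(N,\kappa)$. Since $\sqrt N=o(F(N))$, we get
\[
\liminf_{N\to\infty}F(\lambda N)/F(N)\ge k_-(\kappa')/k_+(\kappa).
\]
The right side tends to $(\theta^{d+1}\lambda)^\alpha$ as $\kappa\to0$. Let $\theta\to1$. The same bound for $1/\lambda$ gives the matching upper limit.

For $d\ge3$, fix $N'$ in the left inequality of \eqref{eq:twosided} and let $N\to\infty$, so that $\kappa\to0$. This gives
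\[
\liminf_{N\to\infty}\frac{F(N)}{N^\alpha}\ge\theta^{\alpha(d+1)}\,\frac{F(N')-C_\theta\sqrt{N'}}{N'^\alpha}.
\]
Since $\alpha>1/2$, letting $N'\to\infty$ and then $\theta\to1$ shows that the lower limit is at least the upper limit.
\end{proof}

Write $a_n=a(n)$. Let $\gamma$ be the standard Gaussian measure on $\R^d$ and $\varphi$ its density. For a Lipschitz function $h$ on a convex domain in $H$, put
\[
v_h=\one-\sqrt d\,\nabla h\in\R^d,\qquad p_h(z)=\varphi(z+h(z)\mathbf e).
\]
The gradient of $s-h(z)$ is $v_h/\sqrt d$. So $h$ is admissible if and only if $v_h\ge0$ almost everywhere. With $\GM(v)=(\prod_jv(j))^{1/d}$, define the \emph{gain} of an admissible $h$ on $H$ by
\[
G(h)=\int_Hp_h^\alpha\,\GM(v_h)\,dz .
\]

\begin{lemma}\label{lem:tube}
Let $h$ be admissible on $H$.
\begin{enumerate}
\item For all $K,\ell,\beta>0$, there are $\delta>0$ and finitely many open sets $E_j$ of diameter at most $\ell$ that cover $\{\|z\|_2\le K,\ |s-h(z)|\le\delta\}$ and satisfy
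\[
\limsup_{n\to\infty}\frac1{a_n}\sum_jW(n\varphi\ind_{E_j})\le G(h)+\beta .
\]
\item If the intensities $\rho_n$ converge to $\varphi$ locally uniformly, then for every $\delta>0$,
\[
\liminf_{n\to\infty}\frac1{a_n}W\bigl(n\rho_n\ind_{\{|s-h(z)|<\delta\}}\bigr)\ge G(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a compact set $\Gamma\subset\R^d$ with open $\delta$-neighborhood $\Gamma^\delta$, let
\[
w^+(\Gamma)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}W(N\ind_{\Gamma^\delta})/a(N),
\]
and define $w^-(\Gamma)$ with $\liminf$. By Lemma~\ref{lem:rv}, multiplying the intensity by a constant $p$ multiplies these quantities by $p^\alpha$. They are invariant under translations and under positive diagonal maps of determinant one.

In Lemma~\ref{lem:glue} we have $kF(\kappa^dN)/a(N)\to|B|$. Approximating by small alcoves from outside in part (a), and from inside in part (b) with $\theta\to1$, we obtain
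\begin{align}
w^+(\Gamma)&\le|\pi_H\Gamma|&&\text{for every compact $\Gamma$},\label{eq:wplus}\\
w^-(\Gamma)&\ge|\pi_H\Gamma|&&\text{for compact convex $\Gamma$ in a translate of $H$}.\label{eq:wminus}
\end{align}

Let $\Gamma(h,B)$ be the graph of $h$ over $B$. For $u\in(0,\infty)^d$ with $\prod_ju(j)=1$, let $A_u=\operatorname{diag}(u)^{-1}$. The graph has normal $\mathbf e-\nabla h$. So the Lipschitz map $z\mapsto\pi_HA_u(z+h(z)\mathbf e)$ has Jacobian
\begin{equation}\label{eq:jac}
\langle A_u^{-1}\mathbf e,\ \mathbf e-\nabla h\rangle=\langle u,v_h\rangle/d .
\end{equation}

(a) Let $B\subset H$ be a closed cube and let $\bar v_B$ be the average of $v_h$ over $B$. Apply \eqref{eq:wplus} to $A_u\Gamma(h,B)$ and use the area formula. This gives
\[
w^+(\Gamma(h,B))\le|B|\inf_u\langle u,\bar v_B\rangle/d=|B|\GM(\bar v_B).
\]
Divide a cube containing $\{\|z\|_2\le K\}$ into dyadic subcubes $B_j$. By Lebesgue differentiation and bounded convergence, the sum
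\[
\sum_j\bigl(\max_{B_j}p_h\bigr)^\alpha|B_j|\GM(\bar v_{B_j})
\]
has a limit at most $G(h)$ as the mesh tends to zero. Choose a small mesh, and let $E_j$ be a sufficiently small neighborhood of $\Gamma(h,B_j)$.

(b) Fix $\beta>0$ and a large cube in $H$. Mollify $h$, multiply by a constant slightly below $1$, and interpolate linearly on a fine uniform triangulation of the cube. These steps approximate $h$ uniformly and $\nabla h$ in $L^1$ on the cube. Then shrink each simplex slightly. We obtain a piecewise affine $\tilde h$ on the cube and disjoint closed simplices $B_j$ with three properties. First, $|\tilde h-h|<\delta/2$. Second, all coordinates of $v_{\tilde h}$ are bounded below by a positive constant. Third, writing $v_j$ for the value of $v_{\tilde h}$ on $B_j$,
\[
\sum_j\bigl(\min_{B_j}p_{\tilde h}\bigr)^\alpha|B_j|\GM(v_j)\ge G(h)-\beta .
\]
By the second property, $\tilde h$ is $\theta$-admissible for some $\theta<1$. Distinct points of its graph are therefore incomparable. The order relation is closed, so small neighborhoods of the compact sets $\Gamma_j=\Gamma(\tilde h,B_j)$ are mutually incomparable. They also lie in $\{|s-h(z)|<\delta\}$.

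With $u(i)=\GM(v_j)/v_j(i)$, the set $A_u\Gamma_j$ lies in a translate of $H$. So \eqref{eq:wminus} and \eqref{eq:jac} give $w^-(\Gamma_j)\ge|B_j|\GM(v_j)$. Sum using Lemma~\ref{lem:basic}(a,b), and let $\beta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:curve}}\label{app:main}

Rescale so that $\sigma=1$, and put $t=\eps-\mu$. Let $\ell=\min\{\mu,\inf_n\eps_n\}$; when only radii $\eps>\mu$ are considered, $\ell=\mu$. Constants may now depend on $d,\mu,\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cont}
|\err(f)-\err(g)|\le e^{d\mu^2/2}\,\gamma(f\ne g)^{1/2}.
\end{equation}

Extend the training set to an infinite i.i.d.\ sequence, and take its first $n'$ terms, where $n'\sim\mathrm{Poisson}(n)$ is independent of the sequence. The neutralized points with label $y$ form a Poisson process $\Pi_y$ of intensity $\frac n2\varphi(x+yt\one)$, and the two processes are independent. From now on $\xi=\Pi_+-\Pi_-$. It has mean density $nm_t$, where
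\begin{equation}\label{eq:mt}
m_t(x)=-e^{-dt^2/2}\sinh(\sqrt d\,ts)\,\varphi(x).
\end{equation}
Let the \emph{score} $S(f)$ be the number of these $n'$ samples with robust loss $0$ minus the number with robust loss $1$. It differs from the score on the first $n$ samples by at most $|n'-n|$. Hence
\begin{equation}\label{eq:near}
S(\frob)\ge\max_{f\in\cC}S(f)-2|n'-n|.
\end{equation}
For monotone $g$ we have $S(g)=\xi(g)$, and some staircase has the same score. So if $\cC$ is rich, the maximum in \eqref{eq:near} is at least $\xi(g)$ for every monotone $g$.

We first show that arbitrary classifiers behave locally like monotone ones. Partition $\R^d$ into a grid of half-open cubes $Q$ of side $\ell$. Call a set \emph{piecewise upper} if its indicator is nondecreasing on each $Q$. Such sets are Lebesgue measurable.

\begin{lemma}\label{lem:sets}
To each classifier $f$ one can assign sets $U^+$ and $U^-$ with the following properties.
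\begin{enumerate}
\item The set $U^+$ and the complement of $U^-$ are piecewise upper.
\item We have $f=+1$ on $U^++[0,2\eps-\ell]^d$ and $f=-1$ on $U^--[0,2\eps-\ell]^d$. In particular, $U^++[0,\ell]^d$ is disjoint from $U^-$.
\item If $g:\R^d\to\{\pm1\}$ equals $+1$ on $U^+$ and $-1$ on $U^-$, then $S(f)\le\xi(g)$.
\end{enumerate}
Furthermore, uniformly in $t$,
\begin{equation}\label{eq:dev}
\E\sup_{A\text{ piecewise upper}}|\Pi_y(A)-\E\Pi_y(A)|\le Ca_n .
\end{equation}
If $\cC$ contains a constant classifier, the sets assigned to $\frob$ satisfy
\begin{equation}\label{eq:deficit}
\E\bigl[1-\gamma(U^++t\one)-\gamma(U^--t\one)\bigr]_+\le Ca_n/n .
\end{equation}
\end{lemma}

\begin{proof}
Let $U_0^y=\{u:f=y\text{ on }u+y[0,2\eps]^d\}$. A sample has robust loss $0$ exactly when $x_i'\in U_0^{y_i}$. Within each $Q$, let $U^+$ be the upward closure of $U_0^+\cap Q$, and let $U^-$ be the downward closure of $U_0^-\cap Q$. Properties (a)--(c) follow, using $\ell\le\eps$ for the last claim of (b).

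The difference of $\Pi_y$ and an independent copy is a noise process of product intensity $n\varphi(x+yt\one)$. Symmetrization and Lemmas~\ref{lem:basic} and~\ref{lem:order} bound the left side of \eqref{eq:dev} by
\[
\sum_QM\bigl(n\gamma(Q+yt\one)\bigr)\le Ca_n\sum_Q\gamma(Q+yt\one)^\alpha .
\]
The last sum is bounded uniformly over shifts of the grid.

Finally, $S(f)\le2\Pi_+(U^+)+2\Pi_-(U^-)-n'$. The score of a constant classifier and the difference $n'-n$ both have mean absolute value at most $\sqrt n$. Combining these facts with \eqref{eq:near} and \eqref{eq:dev} gives \eqref{eq:deficit}.
\end{proof}

If $U^+$ and $U^-$ fill almost all of the space, then a single monotone boundary nearly separates them. Let $Z_K=\{\|z\|_2\le K,\ |s|\le K\}$.

\begin{lemma}\label{lem:sandwich}
For all $K,\delta>0$ there is $\eta>0$ with the following property. If $(U^++[0,\ell]^d)\cap U^-=\emptyset$ and $\gamma(U^+\cup U^-)>1-\eta$, then some admissible $h:H\to[-K,K]$ satisfies
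\[
U^+\cap Z_K\subset\{s\ge h(z)\},\qquad U^-\cap Z_K\subset\{s\le h(z)+\delta\}.
\]
\end{lemma}

\begin{proof}
Fix an integer $k\ge2\diam(Z_K)/\ell$. Let $b=\min\{\delta/(2k\sqrt d),\ell/4\}$ and $\eta=\min_{x\in Z_K}\gamma(x+[-b,b]^d)$.

Suppose that $u\in U^+\cap Z_K$ and $u'\in U^-\cap Z_K$ satisfy $u'-u\ge\delta\mathbf e$. Divide the segment from $u$ to $u'$ into $k$ equal steps. Each step has all coordinates in $[2b,\ell/2]$. By the choice of $\eta$, each interior division point can be moved into $U^+\cup U^-$ by at most $b$ in each coordinate. All steps then lie in $[0,\ell]^d$. Such a step cannot lead from $U^+$ to $U^-$, which is a contradiction.

So no such pair exists. Take $h$ to be the function $h_{U^+\cap Z_K}$ of \eqref{eq:envelope}, truncated to $[-K,K]$.
\end{proof}

For admissible $h$ on $H$ and $\zeta\in\R$, define
\[
I(h)=\sqrt d\int g_h\,s\,\varphi\,dx=2\sqrt d\int_Hp_h\,dz,\qquad J_\zeta(h)=G(h)-\zeta I(h),\qquad J_\zeta^*=\sup_hJ_\zeta(h).
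\]
The next proposition says that adversarial training asymptotically maximizes $J_\zeta$.

\begin{prop}\label{prop:var}
Let $\cC$ be rich and suppose that $nt_n/a_n\to\zeta\in\R$, where $t_n=\eps_n-\mu$. For every $\beta>0$, with probability tending to one, there is an admissible $h$ with
\[
J_\zeta(h)\ge J_\zeta^*-\beta\qquad\text{and}\qquad\gamma(\frob\ne g_h)\le\beta .
\]
\end{prop}

\begin{proof}
Note that $t_n\to0$. Let $\rho_n(x)=\min_y\varphi(x+yt_n\one)$. Then $\rho_n\le\varphi$, and $\rho_n\to\varphi$ locally uniformly. Split $\xi=\xi_0+\xi_1$. Here $\xi_0$ is a noise process of intensity $n\rho_n$, and $\xi_1$ is a Poisson process of intensity $n|m_{t_n}|$ whose points have the sign of $m_{t_n}$. Let $|\xi_1|(E)$ count the points of $\xi_1$ in $E$.

By \eqref{eq:mt}, $nm_{t_n}/a_n\to-\zeta\sqrt d\,s\varphi$ in $L^1$. By \eqref{eq:var}, the sums and maxima below have variance $O(n)=o(a_n^2)$. In particular, for fixed $h$ and $E$, we have in probability
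\begin{equation}\label{eq:lln}
\frac{\xi_0(g_h\ind_E)}{a_n}\to0,\qquad
\frac{\xi_1(g_h)}{a_n}\to-\zeta I(h),\qquad
\frac{|\xi_1|(E)}{a_n}\to\nu(E):=|\zeta|\sqrt d\int_E|s|\varphi .
\end{equation}

\emph{Lower bound on the score.} Fix an admissible $h$ and $\delta>0$, and let $\cT=\{|s-h(z)|<\delta\}$. Take a monotone $g$ maximizing $\xi_0(g\ind_\cT)$, and replace it by $g_h$ outside $\cT$. It remains monotone, because $s-h(z)$ is nondecreasing. By Lemma~\ref{lem:tube}(b) and \eqref{eq:lln},
\[
\xi(g)/a_n\ge J_\zeta(h)-2\nu(\cT)-o_P(1).
\]
Since $h$ and $\delta$ are arbitrary, \eqref{eq:near} gives
\begin{equation}\label{eq:lower}
S(\frob)/a_n\ge J_\zeta^*-o_P(1).
\end{equation}

\emph{Reduction to finitely many boundaries.} Using Lemma~\ref{lem:order}, choose $K$ so large that $Z=Z_K$ satisfies $\gamma(Z^c)\le\beta$, $\nu(Z^c)\le\beta$ and
\begin{equation}\label{eq:tail}
\sum_{Q\not\subset Z}M(n\gamma(Q))\le\beta a_n\qquad\text{for all }n.
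\end{equation}
For each admissible $h:H\to[-K,K]$, take $\delta_h$ and sets $E_j$ from Lemma~\ref{lem:tube}(a). Decrease $\delta_h$ so that $\cT_h=Z\cap\{|s-h(z)|\le\delta_h\}$ has $\gamma(\cT_h)\le\beta$ and $\nu(\cT_h)\le\beta$.

These functions $h$ form a compact set in the sup norm over $\{\|z\|_2\le K\}$. So they are covered by finitely many of the open balls with center $h$ and radius $\delta_h/2$. Let $\mathcal H$ be the set of centers. It does not depend on $n$.

Let $U^\pm$ be the sets assigned to $\frob$. By \eqref{eq:deficit} and $t_n\to0$, we have $\gamma(U^+\cup U^-)\to1$ in probability. Apply Lemma~\ref{lem:sandwich} with $\delta=\min_{h\in\mathcal H}\delta_h/2$. With probability tending to one, some $h\in\mathcal H$ satisfies
\begin{equation}\label{eq:agree}
g_h=\pm1\quad\text{on }U^\pm\cap(Z\setminus\cT_h).
\end{equation}
For this $h$ we have $\gamma(\frob\ne g_h)\le2\beta+o_P(1)$.

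\emph{Upper bound on the score.} For each $h\in\mathcal H$, fix a partition of $\cT_h$ into Borel sets $E_j'\subset E_j$. Suppose that \eqref{eq:agree} holds. Since $\diam E_j'\le\ell$, Lemma~\ref{lem:sets}(b) shows that no point of $U^-\cap E_j'$ dominates a point of $U^+\cap E_j'$. So some monotone function equals $\pm1$ on $U^\pm\cap E_j'$.

Define $g$ to be this function on $E_j'$, to be $g_h$ on $Z\setminus\cT_h$, and to be $2\ind_{U^+}-1$ outside $Z$. Lemma~\ref{lem:sets}(a,c) gives
\begin{align*}
S(\frob)\le\xi(g)\le{}&\sum_j\max_{g'}\xi_0(g'\ind_{E_j'})+\sum_{Q\not\subset Z}\max_{g'}\xi_0(g'\ind_{Q\setminus Z})\\
&+\xi_0(g_h\ind_{Z\setminus\cT_h})+\xi_1(g_h)+2|\xi_1|(\cT_h\cup Z^c),
\end{align*}
where $g'$ ranges over monotone functions. The right side depends on $\frob$ only through $h$. By Lemma~\ref{lem:tube}(a), \eqref{eq:tail} and \eqref{eq:lln}, it is at most $a_n(J_\zeta(h)+6\beta+o_P(1))$, simultaneously for all $h\in\mathcal H$. Comparing with \eqref{eq:lower} proves the proposition with $7\beta$ in place of $\beta$.
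\end{proof}

We can now locate the threshold. Note that $g_0=f^*$ and
\begin{equation}\label{eq:Igap}
I(0)-I(h)=2\sqrt d\int_{\{g_h\ne f^*\}}|s|\varphi\,dx,
\end{equation}
which is positive unless $h\equiv0$. Define
\[
\zeta_d=\inf_{h\not\equiv0}\frac{G(0)-G(h)}{I(0)-I(h)},\qquad r_n=\frac{\zeta_d\,a_n}{n}.
\]

\begin{lemma}\label{lem:zeta}
We have $\alpha\sqrt{\pi/(2d)}\le\zeta_d<\infty$.
\end{lemma}

\begin{proof}
Finiteness is clear. Since $\nabla h\in H$, the coordinates of $v_h$ sum to $d$, so $\GM(v_h)\le1$. Hence
\begin{equation}\label{eq:amgm}
G(h)\le\int_Hp_h^\alpha\,dz,\qquad\text{with equality for constant }h.
\end{equation}
Also $p_h\le p_0\le(2\pi)^{-d/2}$. On this range the derivative of $p^\alpha$ is at least $\alpha\sqrt{2\pi}$. Therefore
\[
G(0)-G(h)\ge\alpha\sqrt{2\pi}\int_H(p_0-p_h)\,dz=\alpha\sqrt{\pi/(2d)}\,\bigl(I(0)-I(h)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
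The asymptotics of $r_n$ follow from Lemmas~\ref{lem:order}, \ref{lem:rv} and~\ref{lem:zeta}. For finite $\tau$, put $\zeta=\tau\zeta_d$. By Proposition~\ref{prop:var} and \eqref{eq:cont}, it then suffices to bound $\err(g_h)$ uniformly over those $h$ with $J_\zeta(h)\ge J_\zeta^*-\beta$, and to let $\beta\to0$. We use the identity
\begin{equation}\label{eq:excess}
\err(f)-L^*=e^{-d\mu^2/2}\int_{\{f\ne f^*\}}\sinh(\sqrt d\,\mu|s|)\,\varphi\,dx .
\end{equation}
This is at least a constant times $\int_{\{f\ne f^*\}}|s|\varphi$. By absolute continuity, it also tends to zero whenever that integral does.

\emph{Part (a) with $\tau$ finite.} The definition of $\zeta_d$ gives
\[
\beta\ge J_\zeta(0)-J_\zeta(h)\ge(\zeta_d-\zeta)\bigl(I(0)-I(h)\bigr).
\]
By \eqref{eq:Igap} and \eqref{eq:excess}, $\err(g_h)\to L^*$ uniformly as $\beta\to0$.

\emph{Part (a) with $\tau=-\infty$.} Here $-\mu<t_n<0$ for large $n$. Let $g$ be either $2\ind_{U^+}-1$ or $1-2\ind_{U^-}$, with the sets assigned to $\frob$. Lemma~\ref{lem:sets}(c) and \eqref{eq:near} give $\xi(g)\ge\xi(f^*)-2|n'-n|$. By \eqref{eq:dev} and \eqref{eq:mt},
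\[
c\,n|t_n|\int_{\{g\ne f^*\}}|s|\varphi\le n\int(f^*-g)\,m_{t_n}=O_P(a_n).
\]
So the integral on the left tends to zero in probability for both choices of $g$. Since $\frob$ lies between these two functions, the same holds for $\frob$. Now apply \eqref{eq:excess}.

\emph{Part (b).} Since $\zeta>\zeta_d$, we have $J_\zeta^*>J_\zeta(0)$. Since $G(h)\le G(0)$, we also have
\[
\zeta\bigl(I(0)-I(h)\bigr)\ge J_\zeta(h)-J_\zeta(0)\ge J_\zeta^*-J_\zeta(0)-\beta .
\]
By \eqref{eq:Igap} and \eqref{eq:excess}, $\liminf L_n>L^*$.

Next we estimate $I(h)$. A constant function $b$ has $J_\zeta(b)=\lambda^\alpha G(0)-\zeta\lambda I(0)$, where $\lambda=e^{-b^2/2}$. Choosing $\lambda=\min\{1,(G(0)/(2\zeta I(0)))^d\}$ gives $J_\zeta^*\ge2c\,\zeta^{1-d}$ for all $\zeta>\zeta_d$. For $\beta\le J_\zeta^*/2$ it follows that
\[
G(h)\ge\zeta I(h)+c\,\zeta^{1-d}.
\]
Take $K=C\sqrt{\log(2+\zeta)}$, with $C$ large enough that $\int_{\|z\|_2>K}p_0^\alpha\le\frac c2\zeta^{1-d}$. H\"older's inequality on $\{\|z\|_2\le K\}$ and \eqref{eq:amgm} give
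\[
G(h)\le C\bigl(KI(h)\bigr)^\alpha+\tfrac c2\,\zeta^{1-d}.
\]
The last two displays imply
\begin{equation}\label{eq:Ibounds}
c'\zeta^{-d}K^{-1}\le I(h)\le C'\zeta^{-d}K^{d-1}.
\end{equation}

Let $z$ be standard Gaussian on $H$. Then $I(h)=2\sqrt d\,\E\,\Phi'(h(z))$ and
\[
\tfrac12-\err(g_h)=\tfrac12\,\E\bigl[\Phi(h(z)+\sqrt d\mu)-\Phi(h(z)-\sqrt d\mu)\bigr].
\]
The bracket equals $\Phi'(h)\int_{-\sqrt d\mu}^{\sqrt d\mu}e^{-u^2/2}\cosh(hu)\,du$. For any $\eta\in(0,1)$, it lies between $c\,\Phi'(h)$ and $C_\eta\Phi'(h)^{1-\eta}$. By Jensen's inequality,
\[
c\,I(h)\le\tfrac12-\err(g_h)\le C_\eta I(h)^{1-\eta}.
\]
Together with \eqref{eq:Ibounds}, this proves the rest of (b).

\emph{Part (c).} A rich class contains the constant $-1$, so it suffices to prove the stated inequality. Write $\gamma(\frob=1)=\Phi(b)$ with $b\in[-\infty,\infty]$. Here $\ell=\mu$, so $2t\le2\eps-\ell$. By Lemma~\ref{lem:sets}(b), $\frob=+1$ on the Euclidean $t$-neighborhood of $U^++t\one$, and $\frob=-1$ on that of $U^--t\one$.

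The Gaussian isoperimetric inequality \cite{borell} states that the $t$-neighborhood of a set of measure $\Phi(u)$ has measure at least $\Phi(u+t)$. Thus $\gamma(U^++t\one)\le\Phi(b-t)$ and $\gamma(U^--t\one)\le\Phi(-b-t)$. The bracket in \eqref{eq:deficit} is therefore at least
\[
\Phi(b+t)-\Phi(b-t)\ge\Phi(-|b|)-\Phi(-|b|-t)\ge\Phi(-|b|)\bigl(1-2\Phi(-t)\bigr)\ge\tfrac12\min\{1,t\}\,\Phi(-|b|).
\]
The middle inequality uses the log-concavity of $\Phi$. Hence $\E\,\Phi(-|b|)\le Cr_n/\min\{1,t\}$.

Now $\frob$ differs from a constant classifier on a set of Gaussian measure $\Phi(-|b|)$, and a constant classifier has error $1/2$. The claim follows from \eqref{eq:cont} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
The proof above allows the class and the tiebreak to change with $n$. By Lemma~\ref{lem:rv} and the monotonicity of $a$, we have $r_m/r_n\to k^{-1/d}$ whenever $n\to\infty$ and $m/n\to k\in(0,\infty)$.

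(a) If no $n_0$ works, there is a sequence of counterexamples with $n\to\infty$. Put $m=\lfloor n/(1-\eta/2)\rfloor$. Then $m<T(\eps)$, so $t<r_m$. Thus $\limsup t/r_n\le(1-\eta/2)^{1/d}<1$. This contradicts Theorem~\ref{thm:main}(a) along a subsequence.

(b) As $\eps\downarrow\mu$, we have $T=T(\eps)\to\infty$ and $r_T\le t<r_{T-1}$. So $t/r_n\to k^{1/d}$, and Theorem~\ref{thm:main}(b) applies.

(c) Since $r_n\asymp\bar a(n)/n$, we have $r_n/r_T\le C(T/n)^{1/(2d)}$ for $n\ge T$. Also $r_T\le C\min\{1,t\}$. The inequality in Theorem~\ref{thm:main}(c) gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

At $\eps=\mu$, the neutralized points are i.i.d.\ $\cN(0,\sigma^2)$ and independent of their labels. Let $y_{(1)},\dots,y_{(n)}$ be the labels in increasing order of these points. If exactly $j$ points lie below $w$, the robust training loss of $w$ is
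\[
\#\{i:y_i=-1\}+\sum_{i\le j}y_{(i)} .
\]
So the selected threshold $w_n$ corresponds to an index $j_n$ at which a simple random walk attains its minimum.

Brownian motion on $[0,1]$ almost surely has a unique minimizer, and this minimizer has the arcsine density $1/(\pi\sqrt{u(1-u)})$. By Donsker's theorem, $j_n/n$ converges in law to it, however ties are broken. By the Glivenko--Cantelli theorem, $\Phi(w_n/\sigma)-j_n/n\to0$ in probability.

The error of the threshold $w$ is $\frac12[\Phi((w-\mu)/\sigma)+\Phi((-w-\mu)/\sigma)]$. This extends to a continuous function of $u=\Phi(w/\sigma)\in[0,1]$, which gives the stated limit. The function lies strictly between $L^*$ and $1/2$ except at $u\in\{0,1/2,1\}$, so the limit does too. \qed

\end{document}
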